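# Lipschitz stochastic equations: existence and optimal control in general Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separable infinite dimensional Banach spaces $E$ in which every Itô equation with Lipschitz coefficients, driven by a real Brownian motion, has a solution on some probability space. This happens if and only if $\sum_k\bar M(2^k)^{-2}=\infty$, where $\bar M(n)$ is the infimum of the $n$-step martingale type 2 constants of the finite codimensional subspaces of $E$. The condition fails in $L^p(0,1)$ for $1\le p<2$ and in every space that is not superreflexive. It also characterizes the existence of optimal controls in the weak formulation, for controls that take values in a compact set and act along the noise, with bounded continuous control data. Strong existence, pathwise uniqueness and uniqueness in law for all Lipschitz equations are each equivalent to the divergence of the series formed with the constants of $E$ itself. The two criteria differ even among UMD spaces.

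*Keywords:* weak existence; martingale type; UMD Banach space; optimal control; Markovian lift.

## 1. Introduction

Consider the problem of minimizing
$$J=\mathbb E\Big[\int_0^1F(t,Z_t,u_t)\,dt+G(Z_1)\Big],\tag{1.1}$$
where the state takes values in a Banach space $E$ and obeys
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\big(R(t,Z_t,u_t)\,dt+dW_t\big),\qquad Z_0=z.\tag{1.2}$$
Here $W$ is a real Brownian motion, $R$ is bounded and real valued, and $b,\sigma:E\to E$ are Lipschitz. Girsanov's theorem reduces (1.2) to the forward equation
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad Z_0=z.\tag{1.3}$$

Fuhrman and Tessitore [8] treated problems of this kind in Hilbert spaces. Masiero [15] treated them in Banach spaces, with a volatility independent of the state. Di Nunno and Giordano [5] arrive at them by lifting Volterra equations with a bounded generator, which can be absorbed in $b$. They propose UMD spaces as the setting for a state dependent volatility. Their volatility is a scalar multiple of one fixed vector, and our counterexamples are not of that form. Their proposal does, however, raise a basic question: *in which Banach spaces do (1.3) and (1.1)–(1.2) have solutions for a general Lipschitz volatility?*

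Martingale type 2 is sufficient, by the work of Neidhardt [18] and Brzeźniak [3]. In UMD spaces, van Neerven, Veraar and Weis [17] solve equations under the stronger $L^2_\gamma$-Lipschitz condition. The usual fixed point proof is known to break down in general. Bounded integrands need not be stochastically integrable [20], and Lipschitz maps need not preserve integrability [16]. These results do not decide whether solutions exist. For ordinary differential equations, existence with a continuous vector field fails in every infinite dimensional space [4, 9], while existence with a Lipschitz vector field holds in all of them. In the stochastic Lipschitz case the answer depends on the space.

For a Banach space $X$, let $M(n;X)$ be the least constant such that
$$\Big\|\sum_{j=1}^nd_j\Big\|_2\le M(n;X)\Big(\sum_{j=1}^n\|d_j\|_2^2\Big)^{1/2}\tag{1.4}$$
for all $X$-valued martingale differences, where $\|\cdot\|_2$ is the norm of $L^2(\Omega;X)$. These numbers go back to Pisier [19]; see also Wenzel [22]. Put
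$$M(n)=M(n;E),\qquad \bar M(n)=\inf\{M(n;H):H\subset E\text{ closed, of finite codimension}\},$$
and consider the conditions
$$\textbf{(E)}\quad\sum_{k\ge1}\bar M(2^k)^{-2}=\infty,\qquad\qquad\textbf{(U)}\quad\sum_{k\ge1}M(2^k)^{-2}=\infty .$$

Our main result, Theorem 3.1, says that for separable infinite dimensional $E$, all Lipschitz equations (1.3) are solvable if and only if (E) holds. When (E) fails, some equation with constant drift and bounded Lipschitz volatility has no solution on any time interval or probability space. This occurs in the UMD spaces $L^p(0,1)$, $1<p<2$. Theorem 4.2 shows that (E) also decides whether (1.1) has a minimizer in the weak formulation, for compact control sets and bounded continuous $F,G,R$.

Theorem 3.2 shows that strong existence and uniqueness are governed by the strictly stronger condition (U). None of these theorems assumes UMD, reflexivity or a basis. We do not treat unbounded generators.

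The existence proof combines a measure of noncompactness, in the spirit of Ambrosetti [2], with Osgood's argument. The counterexamples use martingales that nearly attain (1.4) to amplify a signal. We need the amplification to succeed with probability close to one, and obtain this by dynamic programming.

Section 2 contains the geometric and martingale tools. Section 3 is devoted to the forward equation and Section 4 to the control problem. Section 5 evaluates the two criteria on examples.

## 2. Some preliminary results

The following is assumed throughout.

**Hypothesis 2.1.** $E$ is a real, separable, infinite dimensional Banach space.

We write $B_X$ for the closed unit ball of $X$. Subspaces are closed, and filtrations satisfy the usual conditions. The constant $C$ may change from line to line.

### 2.1. Martingale type numbers

By density, it suffices to test (1.4) on martingales with finitely many values. For $X\neq\{0\}$, the sequence $M(n;X)$ is nondecreasing and $1\le M(n;X)\le\sqrt n$. Grouping the differences into blocks gives $M(nn';X)\le M(n;X)M(n';X)$. If $H$ has finite codimension, then $E$ is isomorphic to $H\oplus\mathbb R^d$, so $M(n)\le C_HM(n;H)$. Clearly (U) implies (E).

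**Lemma 2.2.** *Assume (E). Then $M(n)\le C_\eta n^\eta$ for every $\eta>0$, and $E$ is superreflexive. Moreover, there is $\theta\in(0,\frac12]$ such that all $E$-valued martingale differences satisfy*
$$\sum_{j=1}^n\|d_j\|_2^2\le Cn^{1-2\theta}\Big\|\sum_{j=1}^nd_j\Big\|_2^2.\tag{2.1}$$

*Proof.* By (E), there are $k$ and $H$ with $M(2^k;H)\le2^{k\eta}$. Submultiplicativity gives $M(n;H)\le Cn^\eta$, and the first claim follows.

Let $\gamma_n$ be the least constant in $(\sum_{j\le n}\|d_j\|_2^2)^{1/2}\le\gamma_n\|\sum_{j\le n}d_j\|_2$. By [22, Theorems 1 and 2], the conditions $M(n)=o(\sqrt n)$ and $\gamma_n=o(\sqrt n)$ are both equivalent to superreflexivity. Since $\gamma_n$ is also nondecreasing and submultiplicative, $\gamma_n=o(\sqrt n)$ implies (2.1). ∎

Part (i) of the next lemma is Mazur's classical device.

**Lemma 2.3.** *Let $Y\subset E$ be finite dimensional.*

*(i) There is a finite codimensional $H$ such that every functional of norm at most $1$ on a subspace of $H$ extends to a functional on $E$ that has norm at most $3$ and vanishes on $Y$.*

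*(ii) For every $n$ there is a finite dimensional $Y'\supset Y$ with $M(n;E/Y')\le24\bar M(n)$.*

*Proof.* (i) Choose finitely many $x_i^*\in B_{E^*}$ with $\|y\|\le2\max_i|x_i^*(y)|$ on $Y$. Comparing $x$ with a nearest point of $Y$ gives
$$\|x\|\le2\max_i|x_i^*(x)|+3\operatorname{dist}(x,Y),\qquad x\in E.\tag{2.2}$$
Take $H=\bigcap_i\ker x_i^*$ and apply the Hahn–Banach theorem in $E/Y$.

(ii) Choose $H$ with $M(n;H)\le2\bar M(n)$. The image of $B_E$ in $E/H$ is totally bounded. Hence there is a finite $S\subset B_E$ with $B_E\subset S+\frac52B_H+\frac12B_E$. Put $Y'=Y+\operatorname{span}S$. Iteration gives $B_E\subset Y'+5B_H$.

Finitely valued martingale differences $d_j$ in $E/Y'$ therefore have adapted lifts $h_j\in H$ with $\|h_j\|\le6\|d_j\|$. The variables $h_j-\mathbb E[h_j|\mathcal F_{j-1}]$ are martingale differences in $H$. They lift $d_j$ and have $L^2$ norm at most $12\|d_j\|_2$. ∎

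### 2.2. Extremal martingales by dynamic programming

A *strategy* of length $n$ in $X$ is a family of maps $v_j:\{-1,1\}^{j-1}\to B_X$, $1\le j\le n$. For $\omega\in\{-1,1\}^n$ we write $v_j(\omega)=v_j(\omega_1,\dots,\omega_{j-1})$.

**Proposition 2.4.** *There is an absolute constant $c_0\in(0,1]$ with the following properties. Let $X\ne\{0\}$ and $M=M(n;X)$.*

*(i) Let $g_1,\dots,g_n$ be independent standard Gaussian variables, and let $\varepsilon$ be the vector of their signs. For $0<\lambda\le c_0M$ there are a strategy $v$ and functionals $\varphi_\omega\in B_{X^*}$, $\omega\in\{-1,1\}^n$, such that*
$$\Big\|n^{-1/2}\sum_{j=1}^ng_j\,\varphi_\varepsilon\big(v_j(\varepsilon)\big)-\lambda\Big\|_2\le3 .$$

*(ii) If martingale differences in $X$ satisfy $\mathbb E[\|d_j\|^2|\mathcal F_{j-1}]\le1$, then $\mathbb P\big(\|\sum_{j\le n}d_j\|>10M\sqrt n\big)\le M^{-2}$.*

The error in (i) does not grow with $\lambda$, and this is what we shall use. Steps 1 and 2 below are a finite horizon variant of Pisier's renorming method [19].

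*Proof. Step 1: the value function.* Put
$$V_0(x)=\|x\|,\qquad V_{j+1}(x)=\sup_{v\in B_X}\tfrac12\big(V_j(x+v)+V_j(x-v)\big),\qquad\kappa=V_n(0).$$
The $V_j$ are convex, $1$-Lipschitz and nondecreasing in $j$. Thus $\|x\|\le V_j(x)\le\|x\|+\kappa$ for $j\le n$. The number $\kappa$ is the supremum of $\mathbb E\|\sum_j\varepsilon_jv_j(\varepsilon)\|$ over all strategies. By Khintchine's inequality and (1.4), $\mu=\kappa/\sqrt n$ satisfies $3^{-1/2}\le\mu\le M$.

Let $U=\frac1n\sum_{j=0}^{n-1}V_j$. For $\|v\|\le1$, telescoping gives
$$U(x+v)+U(x-v)-2U(x)\le\tfrac2n\big(V_n(x)-V_0(x)\big)\le2\kappa/n.$$
A second difference with step $v$ is a sum of $m^2$ second differences with step $v/m$. Taking $m=\lceil\|v\|\rceil$ bounds the left side by $4\kappa(1+\|v\|^2)/n$ for every $v$. If $d$ is centred, then $\mathbb EU(x-d)\ge U(x)$ by convexity, so
$$\mathbb EU(x+d)-U(x)\le\frac{4\kappa}n\big(1+\mathbb E\|d\|^2\big).\tag{2.3}$$

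In the setting of (ii), the Doob decomposition of $U(d_1+\dots+d_j)$ and (2.3) give $\|\sum_jd_j\|\le9\kappa+L_n$. Here $L$ is a real martingale starting at $0$, and $\mathbb EL_n^2\le n$ because $U$ is $1$-Lipschitz. Chebyshev's inequality proves (ii).

*Step 2: $M\le C\mu$.* Let $u(x)=U(\kappa x)/\kappa$. Then $u$ is $1$-Lipschitz, $\|x\|\le u(x)\le\|x\|+1$, and for centred $d$
$$\mathbb Eu(x+d)-u(x)\le4/n+4\mu^2\,\mathbb E\|d\|^2 .$$
With $f(s)=(s-2)_+^2$, define
$$\Phi(x)=\inf_{r>0}r^2\big[1+4f(u(x/r))\big].$$
Let $x\ne0$. The choice $r=\|x\|$ gives the value $\|x\|^2$, while $r\le\|x\|/4$ and $r>\|x\|$ give larger values. So the infimum is attained at some $r\in[\|x\|/4,\|x\|]$, and
$$\|x\|^2/16\le r^2\le\Phi(x)\le\|x\|^2.$$
For this $r$ we have $0\le f'(u(x/r))\le6$. Use the same $r$ at $x+d$, together with $f(s')\le f(s)+f'(s)(s'-s)+(s'-s)^2$. This yields
$$\mathbb E\Phi(x+d)\le(1+96/n)\,\Phi(x)+(96\mu^2+4)\,\mathbb E\|d\|^2.$$
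The inequality also holds at $x=0$, where $\Phi(0)=0$. Iterating it along a martingale gives $M^2\le16e^{96}(96\mu^2+4)\le C\mu^2$. Fix $c_0\le1$ so that $c_0M\le\sqrt{2/\pi}\,\mu$ always holds.

*Step 3: concentration.* Write $S_j=\sum_{i\le j}\varepsilon_iv_i(\varepsilon)$. Choose $v_j$ successively so that it attains the supremum defining $V_{n-j+1}(S_{j-1})$ up to $1/n$. The process $V_{n-j}(S_j)$ goes from $\kappa$ to $\|S_n\|$. Its total drift lies in $[-1,0]$, and its martingale increments are bounded by $1$. Hence $\big\|\,\|S_n\|-\kappa\big\|_2\le2\sqrt n$.

Let $\varphi_\omega$ be a norming functional for $S_n(\omega)$. Given $\varepsilon$, the sum $\sum_jg_j\varphi_\varepsilon(v_j(\varepsilon))$ has mean $\sqrt{2/\pi}\,\|S_n\|$ and variance at most $n$. This proves (i) for $\lambda=\sqrt{2/\pi}\,\mu$. For smaller $\lambda$, multiply $v$ by a constant less than $1$. ∎

### 2.3. Stochastic integrals

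We write $I=\int\phi\,dW$ if $I$ is a continuous adapted $E$-valued process and $x^*(I)=\int x^*(\phi)\,dW$ for every $x^*\in E^*$. In a UMD space this is the usual integral [17, Proposition 2.4].

A *solution* of (1.3) consists of a filtered probability space, a Brownian motion $W$ for that filtration, and a continuous adapted process $Z$ satisfying (1.3) in this sense; compare [12]. The time interval is $[0,1]$ unless stated otherwise. A solution is *strong* if it is adapted to the augmented filtration of $W$.

Assume (E) and let $\theta$ be as in (2.1). Let $\phi$ be continuous, adapted and bounded in $L^2$ on an interval $[s,t]$ of length $h$. For $n\in\{1,2,4,\dots\}$, let $\phi^{(n)}$ be the step process that freezes $\phi$ at the left endpoints of $n$ equal subintervals. Define
$$[\phi]_{s,t}=\sup_nn^\theta\Big(\frac1h\int_s^t\|\phi_r-\phi_r^{(n)}\|_2^2\,dr\Big)^{1/2}.$$
If $I$ is an $L^2$ martingale for some filtration, then $\|I_r-I^{(n)}_r\|_2$ is at most the $L^2$ norm of its increment over the subinterval containing $r$. So (2.1) gives
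$$[I]_{s,t}\le C\|I_t-I_s\|_2.\tag{2.4}$$
The next proof is the dyadic refinement familiar from sewing arguments [14].

**Lemma 2.5.** *Assume (E) and $[\phi]_{s,t}<\infty$. Then $\int_s^\cdot\phi\,dW$ exists, is an $L^2$ martingale, and*
$$\Big\|\sup_{r\in[s,t]}\Big\|\int_s^r(\phi-\phi^{(n)})\,dW\Big\|\Big\|_2\le C\sqrt h\,[\phi]_{s,t}\,n^{-\theta/2}.\tag{2.5}$$
*Suppose $[\phi]_{0,1}<\infty$, and let $Q:E\to E/Y$ be a quotient map with $M(n;E/Y)\le\Lambda\le24M(n)$. Then for $t\le1$*
$$\mathbb E\sup_{r\le t}\Big\|Q\int_0^r\phi\,dW\Big\|^2\le C\Lambda^2\int_0^t\|Q\phi_r\|_2^2\,dr+C[\phi]_{0,1}^2\,n^{-\theta}.\tag{2.6}$$
*The constants depend only on $E$.*

*Proof.* The integral of $\phi^{(2n)}-\phi^{(n)}$ is a sum of $2n$ martingale differences. By (1.4) and Doob's inequality, its maximal function has $L^2$ norm at most $4M(2n)\sqrt h\,[\phi]_{s,t}\,n^{-\theta}$. Since $M(n)\le Cn^{\theta/2}$, these bounds can be summed over $n,2n,4n,\dots$. Testing the limit against functionals identifies it as $\int\phi\,dW$, and (2.5) follows.

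Similarly, the maximal function of $Q\int\phi^{(n)}dW$ on $[0,t]$ has $L^2$ norm at most
$$2\Lambda\Big[\Big(\int_0^t\|Q\phi_r\|_2^2\,dr\Big)^{1/2}+[\phi]_{0,1}\,n^{-\theta}\Big].$$
Combining this with (2.5) gives (2.6). ∎

We use Osgood's argument in the following form.

**Lemma 2.6.** *Let $\Lambda_k\ge1$ and $\sum_k\Lambda_k^{-2}=\infty$. Suppose a bounded measurable $f\ge0$ satisfies $f(t)\le C\Lambda_k^2\int_0^tf+C2^{-\theta k}$ for all $k$ and all $t\in[0,1]$. Then $f=0$.*

*Proof.* Suppose $\int_0^1f>0$. For large $k$, let $T_k$ be the first time at which $\int_0^tf=2^{-\theta k}$. On $[T_{k+1},T_k]$ we have $f\le2C\Lambda_k^22^{-\theta k}$, so $T_k-T_{k+1}\ge c\Lambda_k^{-2}$. Summing gives a contradiction. Hence $\int_0^1f=0$, and then $f\le C2^{-\theta k}$ for every $k$. ∎

## 3. The forward equation

**Theorem 3.1.** *Equation (1.3) has a solution for all Lipschitz $b,\sigma:E\to E$ and all $z\in E$ if and only if (E) holds.*

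*If (E) fails, there are a constant $b$ and a bounded Lipschitz $\sigma$ such that (1.3) with $z=0$ has no solution on $[0,T]$ for any $T>0$.*

**Theorem 3.2.** *Each of the following properties, required for all Lipschitz $b,\sigma:E\to E$ and all $z\in E$, is equivalent to (U):*

*(a) equation (1.3) has a strong solution;*

*(b) pathwise uniqueness holds for (1.3);*

*(c) uniqueness in law holds for (1.3).*

Sufficiency is proved in Sections 3.1 and 3.2, and necessity in Sections 3.3–3.5.

### 3.1. On compactness and existence

Fix Lipschitz $b,\sigma$, a point $z$ and a constant $K$. For a process $Z$ write $Z^\delta_r=Z_{(r-\delta)_+}$. Let $\mathcal S$ be the class of continuous adapted processes, on arbitrary filtered spaces, that satisfy
$$Z_t=z+\int_0^t\big[b(Z_r^\delta)+\rho_r\sigma(Z_r^\delta)\big]dr+\int_0^t\sigma(Z_r^\delta)\,dW_r\tag{3.1}$$
for some $\delta\ge0$ and some progressive real process $\rho$ with $|\rho|\le K$.

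Under (E), equation (3.1) with $\delta>0$ and $\rho=0$ has a strong solution. It is constructed on $[0,\delta],[0,2\delta],\dots$ in turn, since (2.4) and Lemma 2.5 provide the stochastic integral at each step.

For $\ell>\|z\|$, let $\tau_\ell$ be the first time at which $\|Z\|=\ell$.

**Lemma 3.3.** *Assume (E). Let $Z\in\mathcal S$, and let $X=Z_{\cdot\wedge\tau_\ell}$ or $X=Z$. Then*
$$\mathbb E\sup_{t\le1}\|X_t\|^2\le C,\qquad\|X_t-X_s\|_2\le C|t-s|^{1/2},\qquad[\sigma(X^\delta)]_{0,1}\le C,$$
*with $C$ independent of $Z$ and $\ell$.*

*Proof.* By Fatou's lemma it suffices to treat the stopped process. Write $X=z+P+I$, where $P$ is the drift and $I$ is a bounded martingale. Put
$$m(t)=1+\Big\|\sup_{r\le t}\|X_r\|\Big\|_2,\qquad\Delta=\sup\{\|I_{s'}-I_s\|_2:\ s\le s'\le t,\ s'-s\le h\}.$$
Both quantities are finite. On $[0,t]$, the process $P$ is Lipschitz in $L^2$ with constant $Cm(t)$. By (2.4) applied to $I^\delta$, every interval occurring in the definition of $\Delta$ satisfies
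$$[\sigma(X^\delta)]_{s,s'}\le C\big(\Delta+h\,m(t)\big).$$
The increment $I_{s'}-I_s$ is a stopped value of $\int_s^\cdot\sigma(X^\delta)\,dW$. Thus (2.5) with $n=1$ gives $\Delta\le C\sqrt h\,(m(t)+\Delta)$. For small $h$ this means $\Delta\le C\sqrt h\,m(t)$.

Doob's inequality now gives $m(t)\le m((t-h)_+)+C\sqrt h\,m(t)$. Fixing a small $h$ and iterating yields $m(1)\le C$. The second bound follows from the estimate of $\Delta$, and the third from (2.4). ∎

**Proposition 3.4.** *Assume (E). The laws of the processes in $\mathcal S$ form a tight family on $C([0,1];E)$.*

*Proof.* Fix $\ell$ and write $X=Z_{\cdot\wedge\tau_\ell}$. For finite dimensional $Y$, put
$$f_Y(t)=\sup_{Z\in\mathcal S}\mathbb E\sup_{r\le t}\operatorname{dist}(X_r,Y)^2,\qquad f=\inf_Yf_Y.$$
These functions are nondecreasing and bounded by $\ell^2$.

Fix $Y$, $\eta>0$ and $n=2^k$. The images of $Y\cap2\ell B_E$ under $b$ and $\sigma$ are compact. So they lie within distance $\eta$ of a finite dimensional space $Y'$ containing $z$. By Lemma 2.3(ii), we may enlarge $Y'$ so that $M(n;E/Y')\le24\bar M(n)$.

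If $\|x\|\le\ell$, a nearest point of $Y$ to $x$ has norm at most $2\ell$. Hence
$$\operatorname{dist}(b(x),Y')+\operatorname{dist}(\sigma(x),Y')\le C\operatorname{dist}(x,Y)+2\eta .$$
Project (3.1) to $E/Y'$ and apply (2.6) and Lemma 3.3. This gives
$$f(t)\le f_{Y'}(t)\le C\bar M(n)^2\Big(\int_0^tf_Y+\eta^2\Big)+Cn^{-\theta},$$
where $C$ does not depend on $Y,\eta,n$.

Choose increasing spaces $Y_i$ with $f_{Y_i}\to f$ at all rational times. By monotonicity, the convergence holds at every continuity point of $f$, hence almost everywhere. Letting $\eta\to0$ and $i\to\infty$ gives the hypothesis of Lemma 2.6 with $\Lambda_k=\bar M(2^k)$. Therefore $f=0$.

Since $\mathbb P(\tau_\ell\le1)\le C\ell^{-2}$, for every $\eta>0$ there is now a finite dimensional $Y$ with
$$\mathbb P\Big(\sup_{t\le1}\operatorname{dist}(Z_t,Y)>\eta\Big)<\eta\qquad\text{for all }Z\in\mathcal S.$$
We conclude as in de Acosta's criterion [1]. For each $x^*$, the laws of $x^*(Z)$ are tight on $C[0,1]$, because up to $\tau_\ell$ these are real Itô processes with uniformly bounded coefficients. Apply this to the finitely many functionals in (2.2). It follows that, with probability at least $1-2\eta$, the path $Z$ lies in a fixed finite union of sets of diameter at most $8\eta$. Intersecting these unions over $\eta=\eta_02^{-i}$, $i\ge1$, gives a totally bounded set of probability at least $1-2\eta_0$. ∎

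*Proof of sufficiency in Theorem 3.1.* Take the solutions of (3.1) with $\rho=0$ and let $\delta\downarrow0$. Along a subsequence, the pairs $(Z,W)$ converge in law. In the limit, $W$ is a Brownian motion for the filtration generated by the pair, because independence of its increments from the past is preserved. For each $x^*$, the scalar equation passes to the limit by the convergence theorem for real stochastic integrals [13, Theorem 2.2]. The limit therefore solves (1.3). ∎

### 3.2. On uniqueness

*Proof of sufficiency in Theorem 3.2.* Assume (U), and fix a filtered space with a Brownian motion $W$. Let $f_\eta(t)$ be the supremum of $\mathbb E\sup_{r\le t}\|Z_r-\tilde Z_r\|^2$ over all pairs of solutions of (3.1) driven by $W$, with $\rho=0$ and delays $\delta,\tilde\delta\in[0,\eta]$.

By Lemma 3.3, the process $\phi=\sigma(Z^\delta)-\sigma(\tilde Z^{\tilde\delta})$ satisfies $[\phi]_{0,1}\le C$ and $\|\phi_r\|_2^2\le C(f_\eta(r)+\eta)$. The latter bound also holds for the difference of the drifts. So (2.6) with $Y=\{0\}$ gives
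$$f_\eta(t)\le CM(n)^2\Big(\int_0^tf_\eta+\eta\Big)+Cn^{-\theta}.$$
By Lemma 2.6, $\lim_{\eta\downarrow0}f_\eta=0$. Thus the delayed solutions converge as $\delta\downarrow0$. Their limit is a strong solution, and every solution driven by $W$ equals it. The laws of the delayed solutions do not depend on the filtered space, so (a), (b) and (c) all follow. ∎

### 3.3. A common scheme for the counterexamples

Suppose that $0<\lambda_k\le2^{k/2}$ and $\sum_k\lambda_k^{-2}<\infty$. We divide time into stages that accumulate at $0$. Each stage reads a signal left by the preceding one and writes a larger signal.

**Stages and slots.** Set
$$A=160/c_0,\qquad r_k=A^{-k},\qquad h_k=A^2\lambda_k^{-2}2^{-k}\ge4^{-k},\qquad t_k=\sum_{l\ge k}(2^l+2)h_l<\infty .$$
*Stage* $k\ge1$ is the interval $[t_{k+1},t_k]$, so stage $k+1$ precedes stage $k$. Divide it into consecutive *slots* of length $h_k$, numbered $j=-1,0,1,\dots,2^k$.

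If slot $(k,j)$ starts at $s$, let $\psi_{k,j}(t)=\sqrt2\sin(\pi(t-s)/h_k)$ on that slot and $\psi_{k,j}=0$ elsewhere. The variables $g_{k,j}=h_k^{-1/2}\int\psi_{k,j}\,dW$ are independent standard Gaussians. Let $\varepsilon_{k,j}$ be their signs, and put $\varepsilon_k=(\varepsilon_{k,j})_{1\le j\le2^k}$. By the Borel–Cantelli lemma, almost surely
$$\min_j|g_{k,j}|\ge2\cdot4^{-k}\qquad\text{for all large }k.\tag{3.2}$$

**Amplifiers.** A *$k$-amplifier* is a pair $(v,\varphi)$ as in Proposition 2.4(i), with $n=2^k$ and $\lambda=\lambda_k$. Since $\sqrt{2^kh_k}=A/\lambda_k$, its *output* $\Gamma$ satisfies
$$\Gamma:=\frac1{r_{k-1}}\,\varphi_{\varepsilon_k}\Big(r_k\sum_{j=1}^{2^k}v_j(\varepsilon_k)\int\psi_{k,j}\,dW\Big),\qquad\mathbb E|\Gamma-1|^2\le9\lambda_k^{-2}.\tag{3.3}$$

**Clock and memory.** Below we choose unit vectors $e_0,e_{k,j}$ with biorthogonal functionals $e_0^*,e_{k,j}^*$ of norm at most $3$. The vector $e_0$ will record time, and $e_{k,j}$ will record $g_{k,j}$. Put
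$$\chi(s)=\min(1,s_+),\qquad\xi_{k,j}(x)=16^kh_k^{-1/2}e_{k,j}^*(x).$$
The function $\xi_{k,j}$ has Lipschitz constant at most $3\cdot32^k\le3/r_k$.

For $\omega\in\{-1,1\}^j$, let $\pi^k_\omega(x)=\min_{1\le i\le j}\chi(\omega_i\xi_{k,i}(x))$, with the value $1$ when $j=0$. For fixed $k,j,x$, at most one of these numbers is nonzero. For the strategy $v$ of a $k$-amplifier, define
$$\hat v_j(x)=\sum_{\omega\in\{-1,1\}^{j-1}}\pi^k_\omega(x)\,v_j(\omega).$$
Then $\|\hat v_j\|\le1$. Also $\hat v_j(x)=v_j(\omega)$ whenever $\omega_i\xi_{k,i}(x)\ge1$ for $1\le i<j$.

We repeatedly use the following observation. A sum of $L$-Lipschitz maps, at most two of which are nonzero at any point, is $4L$-Lipschitz. In particular, $\hat v_j$ has Lipschitz constant at most $C/r_k$.

**Coefficients.** We take $z=0$ and
$$b\equiv e_0,\qquad\sigma(x)=\sum_{k,j}\psi_{k,j}(e_0^*(x))\,\big(4^{-k}e_{k,j}+r_kw_{k,j}(x)\big).\tag{3.4}$$
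Here $w_{k,j}=0$ for $j\le0$. For $j\ge1$, the map $w_{k,j}$ will take values in $B_E\cap\ker e_0^*$ and have Lipschitz constant at most $C/r_k$.

Since $h_k\ge4^{-k}$, the summands in (3.4) are uniformly bounded and uniformly Lipschitz. At most one is nonzero at any point. So $\sigma$ is bounded and Lipschitz, and every solution satisfies $e_0^*(Z_t)=t$.

### 3.4. An equation without solutions

Each stage will have infinitely many amplifiers, labelled $m=0,1,2,\dots$. The equation forces the label in use to increase by one from each stage to the next. This is impossible when infinitely many stages have already passed.

*Proof of necessity in Theorem 3.1.* Suppose (E) fails, and put $\lambda_k=c_0\bar M(2^k)$. By Proposition 2.4, every finite codimensional subspace contains a $k$-amplifier.

*Step 1: the vectors.* We choose $e_0$, the vectors $e_{k,j}$, and $k$-amplifiers $(v^{k,m},\varphi^{k,m})$ for $k\ge1$, $m\ge0$. This is a countable list, and we choose its members one at a time.

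At each step, let $Y$ be the span of the finitely many vectors chosen so far. Place the new vector or amplifier in the subspace $H$ of Lemma 2.3(i), intersected with the kernels of the finitely many functionals chosen so far. Then extend its functionals by that lemma. In the end, each of $e_0^*$, $e_{k,j}^*$, $\varphi^{k,m}_\omega$ has norm at most $3$ and vanishes on the vectors of all other members of the list.

*Step 2: the coefficient.* Define the *signals* and their *leads* by
$$s_{k,m}(x)=\frac1{r_{k-1}}\max_\omega|\varphi^{k,m}_\omega(x)|,\qquad\beta_{k,m}=\Big(s_{k,m}-\sup_{m'\ne m}s_{k,m'}\Big)_+.$$
For fixed $k$ and $x$, at most one lead is positive. Put
$$a_{k,m+1}=\chi\big(4\beta_{k+1,m}-\chi(\xi_{k,0})\big)\quad(m\ge0),\qquad a_{k,0}=1-\sum_{m\ge1}a_{k,m},\qquad w_{k,j}=\sum_{m\ge0}a_{k,m}\,\hat v^{k,m}_j.$$
The weights $a_{k,m}$ are nonnegative, sum to $1$, and have Lipschitz constant at most $C/r_k$. At most two are nonzero at any point. Thus $w_{k,j}$ has the properties required in (3.4).

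*Step 3: infinitely many stages are pure.* Suppose that $Z$ is a solution on $[0,T]$, and consider only the stages contained in $[0,T]$.

By Step 1, $\xi_{k,j}(Z_t)=4^kg_{k,j}$ after slot $(k,j)$, and $s_{k+1,m}(Z_t)$ is constant for $t\ge t_{k+1}$. Hence the weights $a_{k,m}(Z_t)$ are constant during slots $1,\dots,2^k$ of stage $k$. Call the stage *pure with label $m$* if $a_{k,m}(Z_t)=1$ there.

If all leads $\beta_{k+1,m}(Z_{t_{k+1}})$ are at most $\frac14$, then $4^kg_{k,0}\ge1$ makes stage $k$ pure with label $0$. If some lead exceeds $\frac14$, then $g_{k,0}\le0$ makes it pure. In both cases
$$\mathbb P(\text{stage }k\text{ is pure}\mid\mathcal F_{t_{k+1}})\ge\tfrac13.$$
So a given string of $l$ consecutive stages contains no pure stage with probability at most $(2/3)^l$. Almost surely, infinitely many stages are pure.

*Step 4: labels increase.* Let $\Gamma_{k,m}$ be the output (3.3) of amplifier $(k,m)$. Purity and the label of stage $k$ are determined by the end of slot $0$, so they are independent of $g_{k,1},\dots,g_{k,2^k}$. Therefore
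$$\mathbb P\big(\text{for some }m,\text{ stage }k\text{ is pure with label }m\text{ and }\Gamma_{k,m}<\tfrac12\big)\le36\lambda_k^{-2}.$$
These probabilities are summable. Almost surely there is $k_0$, with $t_{k_0}\le T$, such that for all $k>k_0$ this event does not occur and (3.2) holds.

Let $k>k_0$ be pure with label $m$. By (3.2), $w_{k,j}(Z_t)=v_j^{k,m}(\varepsilon_k)$ on slot $(k,j)$ for $j\ge1$. Consequently
$$s_{k,m}(Z_{t_k})\ge\Gamma_{k,m}\ge\tfrac12,\qquad s_{k,m'}(Z_{t_k})=0\quad(m'\ne m).$$
Then $4\beta_{k,m}(Z_{t_k})\ge2$, so stage $k-1$ is pure with label $m+1$.

By Step 3 and induction, stage $k_0$ is pure, and its label is at least $k-k_0$ for arbitrarily large $k$. This is a contradiction. ∎

### 3.5. Equations without strong solutions or without uniqueness

If only (U) fails, we cannot place the amplifiers in subspaces of our choice, and different stages interfere. Proposition 2.4(ii) controls this interference. The signal is now a sign, and Step 3 below follows the idea of Tsirelson's example [21].

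*Proof of necessity in Theorem 3.2.* Suppose (U) fails. Choose $e_0,e_0^*$ of norm $1$ with $e_0^*(e_0)=1$. Put $E_0=\ker e_0^*$ and $\lambda_k=c_0M(2^k;E_0)$. Then $\sum_k\lambda_k^{-2}<\infty$.

*Step 1: the coefficients.* Take one $k$-amplifier $(v^k,\varphi^k)$ in $E_0$ for each $k$, and let $Y_k$ be the span of its vectors. Extend $\varphi^k_\omega$ by $\varphi^k_\omega(e_0)=0$; its norm on $E$ is then at most $2$.

Using Lemma 2.3(i) as before, choose the biorthogonal system $(e_{k,j},e_{k,j}^*)$ in order of increasing $k$, with $e_{k,j}\in E_0$, so that
$$e_{k,j}^*=0\ \text{ on }\ \mathbb Re_0+Y_1+\dots+Y_k,\qquad\varphi^l_\omega(e_{k,j})=0\ \text{ for }l\le k+1.\tag{3.5}$$
Let $\operatorname{cl}$ denote truncation to $[-1,1]$, and put
$$\Theta_k(x)=\sum_{\omega\in\{-1,1\}^{2^{k+1}}}\pi^{k+1}_\omega(x)\operatorname{cl}\big(\varphi^{k+1}_\omega(x)/r_k\big).$$
In (3.4) take $w_{k,j}=a_k\hat v^k_j$, with one of the two choices
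$$a_k=\operatorname{cl}(\xi_{k,-1})\operatorname{cl}\big(8\Theta_k+2\operatorname{cl}(\xi_{k,0})\big),\tag{3.6}$$
$$a_k=\operatorname{cl}(8\Theta_k).\tag{3.7}$$
Both have Lipschitz constant at most $C/r_k$.

*Step 2: the interference is small.* Let $Z$ be a solution. By (3.5), $\hat v_j^k(Z_t)$ is constant during slot $(k,j)$. So the integrand on that slot has the form
$$\psi_{k,j}(t)\big(4^{-k}e_{k,j}+r_k\alpha_tv\big),\tag{3.8}$$
where $\alpha$ is adapted, $|\alpha|\le1$, and $v\in B_{Y_k}$ is known at the start of the slot ($v=0$ for $j\le0$). In this step we use only (3.8), the drift $e_0$ and $Z_0=0$.

Let $D_k\in Y_k$ be the integral over stage $k$ of the second term of (3.8). By Proposition 2.4(ii),
$$\mathbb P\big(\|D_k\|>10r_{k-1}/c_0\big)\le\lambda_k^{-2}.$$
By the choice of $A$, almost surely
$$\sum_{l\ge k+2}\|D_l\|\le r_k/8\qquad\text{for all large }k.\tag{3.9}$$

After slot $(k,j)$, (3.5) gives $\xi_{k,j}(Z_t)=4^kg_{k,j}+\xi_{k,j}(\sum_{l>k}D_l)$. For large $k$, the last term is bounded in absolute value by $32^kr_{k-1}$, which tends to $0$. By (3.2), almost surely for all large $k$,
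$$\varepsilon_{k,j}\,\xi_{k,j}(Z_t)\ge1\qquad\text{for all }j\text{ and all }t\text{ after slot }(k,j).\tag{3.10}$$

Write $\varphi=\varphi^{k+1}_{\varepsilon_{k+1}}$, which is $\mathcal F_{t_{k+1}}$-measurable. By (3.5), during stage $k$,
$$\varphi(Z_t)=\varphi(D_{k+1})+\sum_{l\ge k+2}\varphi(D_l)+\varphi(Z_t-Z_{t_{k+1}}).$$
The last term is a real martingale with variance at most $r_k^2A^2\lambda_k^{-2}$. By Doob's inequality and the Borel–Cantelli lemma, it stays within $r_k/8$ of zero for all large $k$. Together with (3.9) and (3.10), this shows that almost surely, for all large $k$ and all $t$ in stage $k$,
$$|\Theta_k(Z_t)-\Theta_k(Z_{t_{k+1}})|\le\tfrac18,\qquad\big|\Theta_k(Z_t)-\operatorname{cl}\big(\varphi(D_{k+1})/r_k\big)\big|\le\tfrac14.\tag{3.11}$$
Finally, by (3.3), the outputs almost surely satisfy $\Gamma_k\ge\frac78$ for all large $k$.

*Step 3: with (3.6), no solution is strong.* If $a_k(Z_t)$ is identically $1$ or identically $-1$ on slots $1,\dots,2^k$ of stage $k$, let $s_k$ be this value. Otherwise put $s_k=0$. Write $\eta_k=\varepsilon_{k,-1}$.

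The event $\{\varepsilon_{k,0}\Theta_k(Z_{t_{k+1}})\ge0\}$ has conditional probability at least $\frac12$ given $\mathcal F_{t_{k+1}}$. So it occurs for infinitely many $k$. When it occurs and $k$ is large, (3.10) and the first bound in (3.11) give $s_k\ne0$.

If $k$ is large and $s_{k+1}\neq0$, then $\varphi(D_{k+1})/r_k=s_{k+1}\Gamma_{k+1}$. The second bound in (3.11) gives $s_{k+1}\Theta_k(Z_t)\ge\frac58$, and hence $s_k=\eta_ks_{k+1}$. Thus, almost surely,
$$s_k=\eta_ks_{k+1}\ne0\qquad\text{for all large }k.$$

Fix a deterministic $k_0$ with $t_{k_0}\le1$. The limit $S=\lim_ks_k\eta_{k_0}\cdots\eta_{k-1}$ exists almost surely and belongs to $\{-1,1\}$. Let $m\ge k_0$, and let $\Psi$ be a bounded function of the increments of $W$ after $t_m$. The sign $\eta_m$ is independent of the $\sigma$-field generated by $\mathcal F_{t_{m+1}}$ and those increments. So
$$\mathbb E[s_k\eta_{k_0}\cdots\eta_{k-1}\Psi]=0\qquad(k>m),$$
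and therefore $\mathbb E[S\Psi]=0$. Letting $m\to\infty$ gives $\mathbb E[S\mid W]=0$. Since $S$ is a function of $(Z,W)$ and $|S|=1$, the solution is not strong. Hence (a) fails.

*Step 4: with (3.7), two solutions have different laws.* Define
$$Z^0_t=te_0+\sum_{k,j}4^{-k}e_{k,j}\int_0^t\psi_{k,j}\,dW,\qquad\tilde Z_t=Z^0_t+\sum_{k}\sum_{j\ge1}r_kv_j^k(\varepsilon_k)\int_0^t\psi_{k,j}\,dW.$$
Both series converge absolutely in $L^1(\Omega;C([0,1];E))$. By (3.5), $\Theta_k(Z^0_t)=0$ during stage $k$. So $Z^0$ is a solution.

Step 2 applies to $\tilde Z$. It gives $\Theta_k(\tilde Z_t)\ge\frac58$ during stage $k$ for all large $k$. By (3.10), $\sigma(\tilde Z)$ therefore equals the integrand of $\tilde Z$ up to a stopping time $\tau$ that is almost surely positive.

On $\{e_0^*\ge t_l\}$ the map $\sigma$ takes values in a finite dimensional space. So we may follow $\tilde Z$ until time $t_l$ and then continue uniquely by solving (1.3). Call the resulting process $Z^{[l]}$. On $\{\tau\ge t_l\}$, it satisfies (1.3) and coincides with $Z^{[l']}$ for all $l'\ge l$.

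Thus $Z^1=\lim_lZ^{[l]}$ is a solution driven by $W$. Almost surely $\Theta_k(Z^1_{t_{k+1}})\ne0$ for all large $k$, so $Z^0$ and $Z^1$ have different laws. Both (b) and (c) fail. ∎

## 4. The optimal control problem

**Hypothesis 4.1.** The maps $b,\sigma:E\to E$ are Lipschitz, and $\mathcal U$ is a nonempty compact metric space. The functions $F,R:[0,1]\times E\times\mathcal U\to\mathbb R$ and $G:E\to\mathbb R$ are bounded and continuous.

An *admissible system* consists of a filtered probability space, a Brownian motion $W$, a progressive $\mathcal U$-valued process $u$, and a continuous adapted solution $Z$ of (1.2). The control need not be adapted to $W$.

**Theorem 4.2.** *Condition (E) holds if and only if, for all data satisfying Hypothesis 4.1 and all $z\in E$, some admissible system minimizes (1.1).*

The proof combines the compactification method of [6] with the backward equation used in [5, 8, 15]. It needs no convexity of the data and no uniqueness for the forward equation.

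*Proof.* If (E) fails, take the coefficients of Section 3.4, with $z=0$ and $R=0$. Then there is no admissible system.

Assume (E). Admissible systems exist by Theorem 3.1 and Girsanov's theorem. Let $V$ be the infimum of their costs, and take a minimizing sequence $(Z^i,W^i,u^i)$.

*Step 1: a relaxed minimizer.* Each $Z^i$ belongs to $\mathcal S$ with $K=\sup|R|$. The measures $dt\,\delta_{u^i_t}(du)$ lie in a compact space. By Proposition 3.4, a subsequence of the triples converges in law to some $(Z,W,dt\,\nu_t(du))$.

As in Section 3.1, $W$ is a Brownian motion for the filtration generated by the limit, and the scalar equations pass to the limit. We choose $\nu$ progressive, and put
$$\rho_t=\int R(t,Z_t,u)\,\nu_t(du),\qquad f_t=\int F(t,Z_t,u)\,\nu_t(du).$$
By continuity and boundedness of $F,G,R$,
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)(\rho_t\,dt+dW_t),\qquad V=\mathbb E\Big[\int_0^1f_t\,dt+G(Z_1)\Big].$$

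*Step 2: an ordinary control with the same cost.* Let $\mathbb P^0$ be the Girsanov measure under which $B=W+\int\rho\,dt$ is a Brownian motion. The Hamiltonian
$$\mathcal H(t,x,q)=\min_{u\in\mathcal U}\big[F(t,x,u)+qR(t,x,u)\big]$$
is uniformly Lipschitz in $q$ and has a Borel minimizer $u_*(t,x,q)$. Under $\mathbb P^0$, consider the real backward equation
$$p_t=G(Z_1)+\int_t^1\mathcal H(s,Z_s,q_s)\,ds-\int_t^1q_s\,dB_s-(L_1-L_t).$$
It has a square integrable solution $(p,q,L)$ in which $L$ is a martingale strongly orthogonal to $B$. This is the standard existence theorem for Lipschitz generators in a general filtration [7, Section 5].

Let $\rho'$ be bounded and progressive, and let $\mathbb P'$ be the Girsanov measure under which $B-\int\rho'dt$ is a Brownian motion. By orthogonality, $L$ is a local $\mathbb P'$-martingale. The density of $\mathbb P'$ is square integrable, so both $L$ and $\int q\,(dB-\rho'dt)$ are true $\mathbb P'$-martingales. Since $\mathbb P'$ and $\mathbb P^0$ agree on $\mathcal F_0$,
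$$\mathbb E^0p_0=\mathbb E'\Big[G(Z_1)+\int_0^1\big(\mathcal H(t,Z_t,q_t)-q_t\rho'_t\big)\,dt\Big].$$

With $\rho'=\rho$, the inequality $\mathcal H(t,Z_t,q_t)\le f_t+q_t\rho_t$ gives $\mathbb E^0p_0\le V$. Now take $\hat u_t=u_*(t,Z_t,q_t)$ and $\rho'_t=R(t,Z_t,\hat u_t)$. Under the corresponding $\mathbb P'$, the triple $(Z,\,B-\int\rho'dt,\,\hat u)$ is an admissible system with cost $\mathbb E^0p_0\le V$. It is therefore optimal. ∎

## 5. Examples of state spaces

**Corollary 5.1.** *Suppose that $E$ is not superreflexive, or that it contains an isomorphic copy of $\ell^p$ for some $1\le p<2$. Then some equation (1.3) with constant drift and bounded Lipschitz volatility has no solution.*

*Proof.* In the first case, (E) fails by Lemma 2.2. For the second, note that a subspace of codimension $d$ in $\ell^p$ contains a unit vector supported in any prescribed set of $d+1$ coordinates. It thus contains $n$ disjointly supported unit vectors. Testing (1.4) on their Rademacher sum gives $\bar M(n)\ge cn^{1/p-1/2}$, so (E) fails again. Apply Theorem 3.1. ∎

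This covers $C[0,1]$, $c_0$, and $L^p(0,1)$ for $1\le p<2$. It also covers James's nonreflexive space of type 2 [10]. So neither UMD nor Rademacher type 2 alone guarantees existence.

**Corollary 5.2.** *Pathwise uniqueness holds for all Lipschitz equations (1.3) in $E$ if and only if all Lipschitz equations (1.3) in $\ell^2(E)$ have a solution.*

*Proof.* Summing (1.4) over the coordinates gives $M(n;\ell^2(E))=M(n;E)$. Let $H\subset\ell^2(E)$ have finite codimension, and let $Y\subset E$ be finite dimensional. The inclusion $a\otimes Y\subset H$ imposes finitely many linear conditions on $a\in\ell^2$, so it holds for some unit vector $a$. Hence $H$ contains an isometric copy of every such $Y$, and $M(n;H)\ge M(n;E)$. Thus (E) for $\ell^2(E)$ is the same as (U) for $E$. Apply Theorems 3.1 and 3.2. ∎

Finally we separate the two criteria, using $\ell^2$-sums of the kind studied by Johnson [11]. For $0<a\le1$, put
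$$E_a=\Big(\bigoplus_{j\ge5}\ell^{p_j}_{2^j}\Big)_{\ell^2},\qquad\frac1{p_j}=\frac12+\epsilon_j,\qquad\epsilon_j=\frac{a\log_2j}j,$$
where $\ell^p_d$ is $\mathbb R^d$ with the $p$-norm. The exponents $p_j$ increase to $2$ from $p_5>1$. So the summands have uniformly bounded UMD constants, and $E_a$ is a UMD space.

**Proposition 5.3.** *In $E_a$ we have $\bar M(n)=1$ for all $n$, and $k^a\le M(2^k)\le2k^a$ for $k\ge5$. Consequently:*

*(i) every Lipschitz equation (1.3) in $E_a$ has a solution;*

*(ii) all these equations have strong solutions if and only if $a\le\frac12$, and the same threshold holds for uniqueness;*

*(iii) every Lipschitz equation (1.3) in $\ell^2(E_a)$ has a solution if and only if $a\le\frac12$.*

*Proof.* The number $M(n;\cdot)$ of an $\ell^2$-sum is the supremum of the numbers of its summands. The Rademacher sum of the basis of $\ell^{p_k}_{2^k}$ gives $M(2^k)\ge2^{k\epsilon_k}=k^a$.

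Consider the operator
$$(f_i)_{i\le n}\mapsto\sum_{i\le n}\big(\mathbb E[f_i|\mathcal F_i]-\mathbb E[f_i|\mathcal F_{i-1}]\big)$$
from $\ell^2_n(L^2(\Omega;\ell^p))$ to $L^2(\Omega;\ell^p)$. Its norm is at most $2\sqrt n$ for $p=1$ and at most $1$ for $p=2$. Complex interpolation gives $M(n;\ell^{p_j})\le(4n)^{\epsilon_j}$. Discarding finitely many summands now shows that $\bar M(n)=1$.

Let $n=2^k$. For $j\ge k$ the last bound is at most $2k^a$. For $j<k$, the $j$-th summand has Banach–Mazur distance at most $j^a$ from a Hilbert space. This proves the upper estimate.

Statements (i)–(iii) follow from Theorem 3.1, Theorem 3.2 and Corollary 5.2, respectively. ∎

No $E_a$ has martingale type 2, so martingale type 2 is strictly stronger than (U). For $a>\frac12$, the space $E_a$ satisfies (E) but not (U). In that range, $E_a$ and $\ell^2(E_a)$ have the same numbers $M(n)$, yet only the first has the existence property. Existence therefore cannot be characterized by the martingale type numbers of the whole space.
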